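# Adversarial Principal Component Analysis: A Dimension-Free Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Here we ask how many examples are needed to learn a $k$-dimensional subspace with nearly optimal reconstruction error when an adversary perturbs each test point within a convex symmetric set. We first construct a learner whose excess adversarial risk from $n\ge k^2$ examples is $O\big(k\sqrt{\log(en/k^2)/n}\big)$, for every adversary and in every ambient dimension. We then show that this rate is optimal, logarithm included, whenever $k\ge\log(en/k^2)$, and optimal up to the logarithmic factor otherwise. An adversary therefore raises the sample complexity of PCA from order $k$ to order $k^2$, but cannot make it depend on the dimension. Empirical risk minimization, by contrast, has no dimension-free guarantee, even for $k=2$.

## 1 Introduction

Principal component analysis (PCA) generalizes in any dimension. For data in the unit ball of $\mathbb R^m$, the top $k$ empirical directions have excess reconstruction error $O(\sqrt{k/n})$ [2, 3].

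Tu, Zhang and Tao [1] considered PCA when each test point may be shifted by any vector in a closed, convex, origin-symmetric set $\mathcal B$. Their Corollary 5 bounds the adversarial risk of all rank-$k$ projections at once, with a complexity term $576k\sqrt{m/n}$. They suggested that a finer complexity measure might remove the dimension from bounds of this kind. Covering in the spectral norm gives empirical risk minimization an excess risk of $O(\sqrt{km/n})$, and we know of no dimension-free guarantee that holds for every $\mathcal B$.

In this paper, we ask a question that appears to be new. *Whatever the adversary, can a nearly optimal subspace be found from a number of examples independent of $m$, and if so, from how many?* The two standard approaches both fail. Uniform convergence is false, as we will show. The usual convex relaxation can be learned, but its solution cannot be rounded to a subspace without loss, because the adversary attacks the subspace after it has been chosen.

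Write $L=\log(en/k^2)$. We make three contributions.

- We give a learner that outputs a rank-$k$ projection with expected excess adversarial risk $O(k\sqrt{L/n})$ (Theorem 1). It extends to kernel PCA under input perturbations.
- We construct an adversary against which every learner has excess risk $\Omega\big(k\sqrt{\min\{k,L\}/n}\big)$ (Theorem 2). So neither the extra factor $\sqrt k$ nor the logarithm can be removed.
- We construct an adversary against which every minimizer of the adversarial empirical risk has constant excess risk (Theorem 3).

Section 2 reviews earlier work, and Section 3 states the problem. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

## 2 Related Work

### 2.1 Generalization in Subspace Learning

Without an adversary, the reconstruction error is linear in the projection matrix. This underlies both the bounds of [2, 3] and the lossless randomized rounding used in online and stochastic PCA [4, 5].

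Bucarelli et al. [6] proved $\tilde O(k/\sqrt n)$ bounds for fixed powers of the distance to a $k$-dimensional subspace. This is the closest earlier result. It covers the case in which $\mathcal B$ is a Euclidean ball of radius $\epsilon$, where the adversarial loss is $(\|Tz-z\|+\epsilon)^2$ for $k<m$. Their proof establishes uniform convergence, so by Theorem 3 it cannot extend to all $\mathcal B$.

Other robust versions of PCA constrain an operator norm of the projection [7], take the worst of several source distributions [8], optimize over a Wasserstein ball [9], or use robustness to induce sparsity [10].

### 2.2 Learning without Uniform Convergence

Convex problems can be learnable although empirical risk minimization fails [11]. Our lower bounds borrow Feldman's device of penalizing random subsets of a code [12]. The additional difficulty here is to stop the learner from averaging the codewords.

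VC classes are learnable against arbitrary adversaries, but in general only by improper learners [13, 14], whereas our learner must return a subspace. The adversarial PCA loss is weakly convex, and for such losses stochastic gradient methods are in general only guaranteed to approach stationarity [15].

### 2.3 PAC-Bayesian Analysis

Our learner is built on a noisy form of Oja's rule [16]. The idea that a badly fitted point reveals a direction toward the optimal subspace comes from subspace approximation [17]. We also use divergences between noisy gradient trajectories [18], PAC-Bayesian chaining [19], and an empirical second-moment inequality of the type in [20].

## 3 Problem Setup

We write $\|\cdot\|$, $\|\cdot\|_\sigma$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Let $\mathcal T^k$ be the set of rank-$k$ orthogonal projections of $\mathbb R^m$. An *adversary* is a nonempty, closed, convex, origin-symmetric set $\mathcal B\subset\mathbb R^m$, and $N(z)=z+\mathcal B$.

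We consider distributions $P$ under which $N(z)$ lies in the ball of radius $B$ almost surely. All risks scale as $B^2$, so our results are stated for $B=1$.

**Definition 1 (Adversarial Expected Risk [1]).** For $T\in\mathcal T^k$,
$$R_P(T,\mathcal B)=\mathbb E_{z\sim P}\Big[\max_{v\in N(z)}\|Tv-v\|^2\Big].$$
The *excess risk* of $T$ is $R_P(T,\mathcal B)-\min_{T'\in\mathcal T^k}R_P(T',\mathcal B)$. The adversarial empirical risk is $R_{P_n}(T,\mathcal B)$, where $P_n$ is the empirical distribution.

A *learner* knows $\mathcal B$, receives $n$ independent draws from $P$, and outputs a possibly random $\hat T\in\mathcal T^k$.

**Definition 2 (Minimax Excess Risk).**
$$\mathcal E_n(k)=\sup_{m,\,\mathcal B}\ \inf_{\hat T}\ \sup_P\ \Big\{\mathbb E R_P(\hat T,\mathcal B)-\min_{T\in\mathcal T^k}R_P(T,\mathcal B)\Big\}.$$

## 4 Main Results

In this section, we prove the upper bound. We replace each candidate solution by a random walk that is steered toward it along adversarial examples. The learner scores a candidate by the empirical risk of its walk and by the amount of steering the walk needs. The key fact is that a single quantity controls the risk, the variance and the steering, and that this quantity is also the rate at which the walk approaches the optimum.

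### 4.1 Transport Map

Let $\mathcal W=\{W\in\mathbb R^{k\times m}:\|W\|_\sigma\le1\}$, and define
$$\ell(W,z)=\max_{v\in N(z)}\big(\|v\|^2-\|Wv\|^2\big)\in[0,1],\qquad R(W)=\mathbb E_{z\sim P}\,\ell(W,z).$$
Every $T\in\mathcal T^k$ equals $W^\top W$ for some $W\in\mathcal W$. Conversely, if the range of $T\in\mathcal T^k$ contains the row space of $W$, then $W^\top W\preceq T$, and so $R_P(T,\mathcal B)\le R(W)$. It therefore suffices to learn over the convex set $\mathcal W$. Fix a minimizer $W^*$ of $R$.

Let $v(W,z)$ be a Borel choice of maximizer in the definition of $\ell(W,z)$. This is the transport map of [1]. With $v=v(W,z)$ and $d=(W^*-W)v$, put
$$\Gamma(W)=2\,\mathbb E_{z\sim P}\langle W^*v,d\rangle .$$

**Lemma 1.** *For every $W\in\mathcal W$,*
$$R(W)-R(W^*)\le\Gamma(W),\qquad \mathbb E\|d\|^2\le\Gamma(W),\qquad \mathbb E\big(\ell(W,z)-\ell(W^*,z)\big)^2\le4\Gamma(W).$$

*Proof.* Let $X=\ell(W,z)-\ell(W^*,z)$ and $Y=\|W^*v\|^2-\|Wv\|^2$. Since $v$ is also available to an adversary attacking $W^*$, we have $X\le Y$. The identity $2\langle W^*v,d\rangle=Y+\|d\|^2$ gives
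$$\Gamma(W)=\mathbb EX+\mathbb E(Y-X)+\mathbb E\|d\|^2 .$$
All three terms are nonnegative, the first by the optimality of $W^*$. This proves the first two claims.

Next, $|X|\le|Y|+(Y-X)$ and $|X|\le1$, so $X^2\le\frac12X^2+\frac12Y^2+(Y-X)$. Since $|Y|\le2\|d\|$, we obtain $X^2\le4\|d\|^2+2(Y-X)$. Taking expectations proves the third claim. ∎

### 4.2 Guided Walks

Split the sample into disjoint parts $S_1=(z_1,\dots,z_{n'})$ and $S_2$, each of size $n'=\lfloor n/2\rfloor$. Let $\beta=k/\sqrt{n'}$, and assume for now that $\beta\le1/4$. Let $J\ge1$ be the largest integer with $2^J\beta\le1/2$, so that $2^{-J}<4\beta$.

The walk has $J$ epochs. Epoch $j$ consists of $k4^j$ steps with step size $\alpha_t=2^{-j}/\sqrt J$. There are at most $\frac43k4^J\le n'$ steps in total. Starting from $W_1=0$, set
$$v_t=v(W_t,z_t),\qquad W_{t+1}=\Pi\big(W_t+\alpha_t\,\xi_tv_t^\top\big),$$
where $\xi_t\in\mathbb R^k$ and $\Pi$ is the Frobenius projection onto $\mathcal W$. Let $t_j$ be an independent uniformly random time in epoch $j$, and put $V_j=W_{t_j}$.

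Given $S_1$, we consider the following laws of $\big((t_j)_j,(\xi_t)_t\big)$.

- Under the *unguided* law $\pi$, the conditional distribution of $\xi_t$ given the past is $\mathcal N(W_tv_t,I/k)$.
- Under the law $\rho_U$ *guided by* $U\in\mathcal W$, it is $\mathcal N(Uv_t,I/k)$.

By the chain rule, the Kullback–Leibler divergence of $\rho_U$ from $\pi$, restricted to the variables of the first $j$ epochs, is
$$\mathrm{KL}_j(U)=\frac k2\,\mathbb E_{\rho_U}\sum_{t\text{ in epochs }1,\dots,j}\|(U-W_t)v_t\|^2 .$$
Let $\gamma_j=\mathbb E_{S_1}\mathbb E_{\rho_{W^*}}\Gamma(V_j)\ge0$.

**Lemma 2.** *We have*
$$\sum_{j=1}^J2^j\gamma_j\le3\sqrt J\qquad\text{and}\qquad\mathbb E_{S_1}\mathrm{KL}_j(W^*)\le\frac{k^2}2\sum_{i\le j}4^i\gamma_i .$$

*Proof.* Let $\Delta_t=W^*-W_t$. Since $\Pi$ is nonexpansive and $\|v_t\|\le 1$,
$$\|\Delta_{t+1}\|_F^2\le\|\Delta_t\|_F^2-2\alpha_t\langle\xi_t,\Delta_tv_t\rangle+\alpha_t^2\|\xi_t\|^2 .$$
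Take expectations over $S_1$ and $\rho_{W^*}$. The conditional mean of $\xi_t$ is $W^*v_t$, its second moment is at most $2$, and $z_t$ is independent of $W_t$. Hence
$$\mathbb E\|\Delta_{t+1}\|_F^2\le\mathbb E\|\Delta_t\|_F^2-\alpha_t\,\mathbb E\Gamma(W_t)+2\alpha_t^2 .$$
We have $\|\Delta_1\|_F^2\le k$ and $\sum_t\alpha_t^2=k$. Summing over $t$ gives $\sum_jk2^j\gamma_j/\sqrt J\le3k$, which is the first claim. The second follows from the formula for $\mathrm{KL}_j$ and the second inequality of Lemma 1. ∎

### 4.3 Adversarial Risk Bounds

Define the increments $X_1=\ell(V_1,\cdot)$ and $X_j=\ell(V_j,\cdot)-\ell(V_{j-1},\cdot)$ for $j\ge2$. They take values in $[-1,1]$ and sum to $\ell(V_J,\cdot)$. Write $Pf$ for the mean of $f$ under $P$, and $\hat Pf$ for its mean over $S_2$. With $\theta_j=2^j\beta\le1/2$, define the score
$$\Psi(U)=\mathbb E_{\rho_U}\hat P\ell(V_J,\cdot)+\sum_{j=1}^J\Big(\theta_j\,\mathbb E_{\rho_U}\hat PX_j^2+\frac{\mathrm{KL}_j(U)}{n'\theta_j}\Big).$$
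The score depends only on $U$, $\mathcal B$ and the sample.

**The learner.** Choose $\hat U\in\mathcal W$ with $\Psi(\hat U)\le\inf\Psi+\beta$. Draw $V_J$ under $\rho_{\hat U}$, and output a projection $\hat T\in\mathcal T^k$ whose range contains the row space of $V_J$.

By Pinsker's inequality, $\Psi$ is Lipschitz in $U$, uniformly in the sample. So $\hat U$ can be found, measurably, by searching a fixed finite net.

**Lemma 3.** $\mathbb E\,\mathbb E_{\rho_{\hat U}}R(V_J)\le\mathbb E\,\Psi(\hat U)$.

*Proof.* Condition on $S_1$, and let
$$G_j=n'\theta_j\big(PX_j-\hat PX_j-\theta_j\hat PX_j^2\big).$$
For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. So for each fixed trajectory,
$$P\exp(-\theta_jX_j-\theta_j^2X_j^2)\le1-\theta_jPX_j\le\exp(-\theta_jPX_j),$$
and therefore $\mathbb E_{S_2}e^{G_j}\le1$.

The variable $G_j$ involves only the first $j$ epochs. The Donsker–Varadhan inequality thus gives, for all $U$ simultaneously,
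$$\mathbb E_{\rho_U}G_j\le\mathrm{KL}_j(U)+\log\mathbb E_\pi e^{G_j}.$$
Since $\pi$ does not depend on $S_2$, the last term has nonpositive mean by Jensen's inequality. Set $U=\hat U$, take expectations, divide by $n'\theta_j$, and sum over $j$. ∎

**Theorem 1.** *Let $n\ge k^2$. For every $m$ and every adversary $\mathcal B$, there is a learner such that, for every $P$,*
$$\mathbb E R_P(\hat T,\mathcal B)-\min_{T\in\mathcal T^k}R_P(T,\mathcal B)\le160\,k\sqrt{\frac{\log(en/k^2)}n}.$$

*Proof.* If $n'<16k^2$, the right-hand side exceeds $1$ and any learner will do. Otherwise $\beta\le1/4$, and Lemma 3 gives
$$\mathbb ER_P(\hat T,\mathcal B)\le\mathbb E\Psi(W^*)+\beta .$$
The law $\rho_{W^*}$ does not depend on $S_2$, so $\hat P$ may be replaced by $P$ in $\mathbb E\Psi(W^*)$. We bound its three parts using Lemmas 1 and 2.

For the risk,
$$\mathbb ER(V_J)-R(W^*)\le\gamma_J\le3\sqrt J\,2^{-J}\le12\beta\sqrt J .$$

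For the second moments, $PX_1^2\le1$, and $PX_j^2\le8\Gamma(V_j)+8\Gamma(V_{j-1})$ for $j\ge2$. Hence
$$\sum_j\theta_j\,\mathbb EPX_j^2\le2\beta+24\beta\sum_j2^j\gamma_j\le74\beta\sqrt J .$$

For the divergences, since $k^2/n'=\beta^2$,
$$\sum_j\frac{\mathbb E\,\mathrm{KL}_j(W^*)}{n'\theta_j}\le\frac\beta2\sum_i4^i\gamma_i\sum_{j\ge i}2^{-j}\le\beta\sum_i2^i\gamma_i\le3\beta\sqrt J .$$

The expected excess risk is thus at most $90\beta\sqrt J$. Finally, $n'\ge n/3$ and $J\le\log(en/k^2)$. ∎

**Remark 1.** The proof uses only that $N(z)$ is a compact subset of the unit ball and that a Borel maximizer exists. Convexity, symmetry and translation invariance play no role. This gives the following extension, which for the Gaussian kernel depends on neither the input dimension nor the bandwidth.

**Corollary 1.** *Let $\mathcal X$ and $\mathcal B$ be compact subsets of a Euclidean space, and let $\phi$ map $\mathcal X+\mathcal B$ continuously into the unit ball of a Hilbert space. Consider the loss $\max_{\delta\in\mathcal B}\|(I-T)\phi(x+\delta)\|^2$ over rank-$k$ projections $T$. For $n\ge k^2$, some learner has expected excess risk at most $161k\sqrt{L/n}$ under every distribution on $\mathcal X$.*

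*Proof.* The set $\phi(\mathcal X+\mathcal B)$ is compact, so it lies within $\zeta=1/(8\sqrt n)$ of a subspace $E$ of finite dimension at least $k$. Project all neighborhoods onto $E$ and apply Theorem 1 and Remark 1. Write any rank-$k$ projection as $T=O^*O$, where $O$ is a contraction into $\mathbb R^k$. The original loss of $T$ differs from the projected loss of $O|_E$ by at most $4\zeta$. So the excess risk grows by at most $8\zeta$. ∎

## 5 Lower Bounds

In this section, we construct the hard adversaries. It is convenient to take $B^2=10$. Rescaling to $B=1$ divides all risks by $10$.

### 5.1 From Tests to Adversaries

A *test* is a compact set $A\subset\{v\in\mathbb R^D:\|v\|\le1\}\times[0,1]$ that contains $(0,0)$. For $W\in\mathbb R^{k\times D}$ with $\|W\|_\sigma\le1$, let
$$\ell_A(W)=\max_{(v,c)\in A}\big(c-\|Wv\|^2\big)\ge0 .$$
A single adversary can implement any finite list of tests, with the data point selecting which one is applied.

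**Lemma 4.** *Let $A_1,\dots,A_r$ be tests, and let $\mathbb R^m=\mathbb R^D\oplus\mathbb R^k\oplus E_1\oplus\dots\oplus E_r$ with $\dim E_i=M$. There are an adversary $\mathcal B$ and a map $T\mapsto W_T$ from $\mathcal T^k$ to $k\times D$ contractions with the following properties. Here $i$ is arbitrary and $z$ is any unit vector in $E_i$.*

1. *$N(z)$ lies in the ball of radius $\sqrt{10}$.*
2. *Every $T\in\mathcal T^k$ satisfies $\max_{v\in N(z)}\|Tv-v\|^2\ge9+\ell_{A_i}(W_T)-10\|Tz\|^2$.*
3. *For every contraction $W$, there is a $T\in\mathcal T^k$ with $\max_{v\in N(z)}\|Tv-v\|^2=9+\ell_{A_i}(W)$ for all such $i$ and $z$.*

The proof is given in Appendix A.

Given a distribution $Q$ on the list, generate $z\sim P$ by drawing $i\sim Q$ and then a uniform unit vector in $E_i$. Let $\mathcal L(W)=\mathbb E_{i\sim Q}\,\ell_{A_i}(W)$. Since $\mathbb E\|Tz\|^2\le k/M$, Lemma 4 shows that for all $T$ and all contractions $W$,
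$$R_P(T,\mathcal B)-\min_{T'}R_P(T',\mathcal B)\ \ge\ \mathcal L(W_T)-\mathcal L(W)-\frac{10k}M. \tag{1}$$

### 5.2 Forcing a Choice

We now design a test that forces the learner to commit to one codeword from each of several large codes.

Let $k\ge2$ and $q=\lfloor k/2\rfloor$. There are $g\le q$ *blocks*, indexed by $a$. Block $a$ has a size $s_a\ge512$ and a code $C_a$. Each codeword is a $q\times s_a$ matrix with entries $\pm(qs_a)^{-1/2}$, and so has unit Frobenius norm. We require $\langle w,w'\rangle\le1/2$ for distinct $w,w'\in C_a$.

Let $\mathcal Y=\bigoplus_a(\mathbb R^{s_a}\oplus\mathbb R^{q\times s_a})$, with elements $y=(y_a,Y_a)_a$. Let $[Y]_a\in\mathcal Y$ be the element with $Y_a=Y$ and all other components zero. Write $x\in\mathbb R^k$ as $(x',x'')\in\mathbb R^q\oplus\mathbb R^{k-q}$.

A *key* $u=(u_a)_a\in\prod_aC_a$ defines a linear map $F_u:\mathcal Y\to\mathbb R^k$ by
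$$F_uy=\Big(\sum_au_ay_a,\ \sum_a\langle u_a,Y_a\rangle e_a\Big).$$
Each codeword thus acts twice, once as a matrix and once as a linear functional. Call $u$ *good* if $\|F_u\|_\sigma\le10$.

**Lemma 5.** *The codes can be chosen so that $\log|C_a|\ge qs_a/32$ for all $a$ and at least $90\%$ of the keys are good.*

The proof is given in Appendix B.

Fix codes with at least one good key, and take $\mathbb R^D=\mathbb R^k\oplus\mathcal Y$. Put
$$\kappa=132^{-2},\qquad\eta_a=\frac1{50\sqrt{s_a}},\qquad\eta_0=\max_a\eta_a .$$
For $K\subset C_a$, define the tests
$$A_0=\Big\{\Big(\tfrac1{12}(x,y),\ \kappa\min\big\{\eta_0^2,\ \min_{u\text{ good}}\|F_uy-x\|^2\big\}\Big):\ \|x\|\le11,\ \|y\|\le1\Big\},$$
$$A_{a,K}=\{(0,0)\}\cup\Big\{\Big(\tfrac1{12}(x,[w]_a),\ \tfrac\kappa{16}\Big):\ w\in K,\ \|x\|\le11,\ x''_a\ge\tfrac34\Big\}.$$
Denote their losses by $\ell_0$ and $\ell_{a,K}$. For $\|F\|_\sigma\le10$, let $W[F]$ be the contraction $(x,y)\mapsto(Fy-x)/11$.

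**Lemma 6.**

1. *If $u$ is good, then $\ell_0(W[F_u])=0$ and $\ell_{a,K}(W[F_u])\le\frac\kappa{16}\mathbf 1\{u_a\in K\}$. Also, $\ell_0(W[0])\le\kappa\eta_0^2$ and $\ell_{a,K}(W[0])=0$.*
2. *If a contraction $W$ has $\ell_0(W)<\kappa\eta_a^2$, then there is a codeword $\hat u_a\in C_a$ with $\ell_{a,K}(W)\ge\frac\kappa{16}\mathbf 1\{\hat u_a\in K\}$ for all $K\subset C_a$.*

*Proof.* For $v=(x,y)/12$ we have $\|W[F]v\|^2=\kappa\|Fy-x\|^2$. This gives the claims about $\ell_0$ in part 1. If $w\ne u_a$, then $(F_u[w]_a)''_a=\langle u_a,w\rangle\le1/2$, so $\|F_u[w]_a-x\|\ge1/4$ whenever $x''_a\ge3/4$. The same holds with $0$ in place of $F_u$, for every $w$. This proves part 1.

For part 2, write $\eta=\eta_a$ and $s=s_a$. We proceed in three steps.

*The kernel of $W$ is a graph.* By hypothesis, each $(x,y)\in\ker W$ with $\|x\|\le11$ and $\|y\|\le1$ satisfies $\|F_uy-x\|<\eta$ for some good $u$. Taking $y=0$ shows that $x\mapsto W(x,0)$ is injective, and hence invertible. So $\ker W=\{(Fy,y):y\in\mathcal Y\}$ for a linear map $F$.

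If $\|F\|_\sigma>11$, some $y$ with $\|y\|\le1$ has $\|Fy\|=11$. Then $\|F_uy-Fy\|\ge1$ for all good $u$, a contradiction. Thus $\|F\|_\sigma\le11$, and by homogeneity,
$$\text{for every }y\text{ there is a good }u\text{ with }\|Fy-F_uy\|\le\eta\|y\|. \tag{2}$$
The key in (2) may depend on $y$.

*The functional of block $a$ is large.* Define $H\in\mathbb R^{q\times s}$ by $(F[Y]_a)''_a=\langle H,Y\rangle$. Fix $i\le s$, and let $y$ have $y_a=e_i$ and all other components zero. For every key, $F_uy=(u_ae_i,0)$ and $\|u_ae_i\|=s^{-1/2}$. So (2) gives
$$\|(Fy)'\|\ge s^{-1/2}-\eta>0,\qquad|(Fy)''_a|\le\eta .$$
Let $b=(Fy)'/\|(Fy)'\|$ and $\tilde y=[be_i^\top]_a$. Since $(F_u\tilde y)'=0$ for every key, (2) also gives $\|(F\tilde y)'\|\le\eta$.

The functional $\mu(x)=x''_a-\langle x',b\rangle$ has norm $\sqrt2$ and vanishes at $F_u(y+\tilde y)$ for every key. Applying (2) to $y+\tilde y$, which has norm $\sqrt2$, we get
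$$-2\eta\le\mu(Fy)+\mu(F\tilde y)\le\big(2\eta-s^{-1/2}\big)+\big(\langle He_i,b\rangle+\eta\big).$$
Hence $\|He_i\|\ge s^{-1/2}-5\eta=0.9\,s^{-1/2}$. This holds for every $i$, so $\|H\|_F\ge0.9$.

*It correlates with one codeword.* Apply (2) to $[H]_a$. We obtain $\hat u_a\in C_a$ with
$$\langle H,\hat u_a\rangle\ge\|H\|_F\big(\|H\|_F-\eta\big)\ge0.9\cdot0.88>\tfrac34 .$$
Then $x=F[\hat u_a]_a$ satisfies $\|x\|\le11$ and $x''_a\ge3/4$, and $(x,[\hat u_a]_a)\in\ker W$. So $\ell_{a,K}(W)\ge\kappa/16$ whenever $\hat u_a\in K$. ∎

### 5.3 Arbitrary Learners

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all $n\ge k^2$, there is an adversary in dimension $m\le Ckn$ against which every learner has, for some $P$,*
$$\mathbb E R_P(\hat T,\mathcal B)-\min_{T\in\mathcal T^k}R_P(T,\mathcal B)\ge c\,k\sqrt{\frac{\min\{k,\log(en/k^2)\}}n}.$$

*Proof.* For $k=1$, take $\mathcal B=\{0\}\subset\mathbb R^2$. Let $z=e_1$ with probability $\frac12\pm\delta$ and $z=e_2$ otherwise, where $\delta=1/(8\sqrt n)$. The excess risks of any $T$ under these two distributions sum to $2\delta$. The two sample laws are within total variation $1/2$ by Pinsker's inequality. So one of the expected excess risks is at least $\delta/2$.

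Now let $k\ge2$, and set
$$J=\min\big\{q,\lfloor\log_2(2\sqrt n/k)\rfloor\big\}\ge\tfrac13\min\{k,L\},\qquad h=\lfloor q/J\rfloor\ge\frac q{2J}.$$
Take $h$ blocks of each of the sizes $2^{8+j}$, $j=1,\dots,J$, with codes from Lemma 5. Put
$$p_a=\frac{\eta_a^2}h=\frac1{2500\,hs_a},\qquad\delta_a=2^{-10}s_a\sqrt{\frac{qh}n}\le\frac14 .$$

*The distributions.* For a key $u$, the distribution $Q_u$ selects block $a$ with probability $p_a$. It then draws a uniform position $i\in[q]\times[s_a]$ and a sign $\varsigma$, which agrees with the sign of $(u_a)_i$ with probability $\frac12-\delta_a$. The test with index $(a,i,\varsigma)$ is $A_{a,K}$, where $K=\{w\in C_a:\operatorname{sign}w_i=\varsigma\}$. With the remaining probability, which exceeds $1/2$, the test is $A_0$.

The list of tests, and hence the adversary of Lemma 4, does not depend on $u$. Conditionally on block $a$ being selected,
$$\Pr(w\in K)=\tfrac12-\delta_a\langle w,u_a\rangle\qquad\text{for all }w\in C_a .$$

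*Small risk identifies the key.* Let $W=W_{\hat T}$. If $\ell_0(W)<\kappa\eta_a^2$, take $\hat u_a$ from Lemma 6. For the other blocks, choose $\hat u_a\in C_a$ arbitrarily. The sizes are geometric, so these other blocks have total probability at most $2\ell_0(W)/\kappa$. The test $A_0$ contributes at least $\ell_0(W)/2$ to $\mathcal L(W)$, which is at least $\kappa/16$ times that probability. Therefore
$$\mathcal L(W)\ge\frac\kappa{16}\sum_ap_a\Big(\frac12-\delta_a\langle\hat u_a,u_a\rangle\Big).$$
For good $u$, Lemma 6 gives $\mathcal L(W[F_u])\le\frac\kappa{16}\sum_ap_a(\frac12-\delta_a)$. By (1) and the separation of the codes, the excess risk of $\hat T$ is then at least
$$\frac\kappa{32}\sum_ap_a\delta_a\mathbf 1\{\hat u_a\ne u_a\}-\frac{10k}M. \tag{3}$$

*The key cannot be identified.* Draw $u$ uniformly from all keys, and let $S$ be the sample. Conditioning on the other codewords, which are independent of $u_a$, can only increase the mutual information $I(u_a;S)$. Comparing with the law in which $\delta_a$ is replaced by $0$ then gives
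$$I(u_a;S)\le np_a\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\delta_a)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4np_a\delta_a^2\le\tfrac14\log|C_a| .$$
Since $\log|C_a|\ge16$, Fano's inequality yields
$$\Pr(\hat u_a\ne u_a)\ge1-\frac{I(u_a;S)+\log2}{\log|C_a|}\ge0.7 .$$
Hence $\Pr(\hat u_a\ne u_a\text{ and }u\text{ is good})\ge1/2$. Averaging (3), we find a good key whose expected excess risk is at least
$$\frac\kappa{64}\sum_ap_a\delta_a-\frac{10k}M,\qquad\text{where}\quad\sum_ap_a\delta_a=\frac{2^{-10}}{2500}\,J\sqrt{\frac{qh}n}\ge\frac{2^{-10}}{2500}\,q\sqrt{\frac J{2n}} .$$
Taking $M$ to be a large constant multiple of $\sqrt n$ proves the bound. Finally, $\sum_as_a=O(\sqrt n)$. So both $D$ and the number of tests are $O(k\sqrt n)$, and $m=O(kn)$. ∎

Since $\mathcal E_n(k)$ is at most $1$ and is nonincreasing in $n$, Theorems 1 and 2 combine as follows.

**Corollary 2.** *Up to absolute constant factors,*
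$$\mathcal E_n(k)\asymp1\quad\text{for }n\le k^2,\qquad\qquad\mathcal E_n(k)\asymp k\sqrt{\frac{\log(en/k^2)}n}\quad\text{for }k^2\le n\le k^2e^k .$$
*For larger $n$, we have $k^{3/2}/\sqrt n\lesssim\mathcal E_n(k)\lesssim k\sqrt{L/n}$.*

**Remark 2.** The lower bound is the cost of returning a subspace. On the set $\{0\preceq Z\preceq I,\ \operatorname{tr}Z\le k\}$, which contains $\mathcal T^k$, the loss $\max_{v\in N(z)}v^\top(I-Z)v$ is convex and $1$-Lipschitz when $B=1$. Projected stochastic gradient descent therefore attains excess risk $O(\sqrt{k/n})$ over that set, for every adversary.

### 5.4 Empirical Risk Minimization

**Theorem 3.** *Let $k=2$. There is an absolute constant $c>0$ such that, for all sufficiently large $n$, some $m$, $\mathcal B$ and $P$ have the following property. With probability at least $0.8$, every minimizer $\hat T$ of $R_{P_n}(\cdot,\mathcal B)$ over $\mathcal T^2$ has excess risk at least $c$ and satisfies*
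$$R_P(\hat T,\mathcal B)\ge R_{P_n}(\hat T,\mathcal B)+c .$$

*Proof.* Let $\nu=2\lfloor10^{-8}\kappa n\rfloor$, and use one block of size $s_1=32\nu$. By Lemma 5 there is a code $\{w_{\mathcal I}\}$ indexed by the subsets $\mathcal I\subset[\nu]$ of size $\nu/2$. Here $q=1$, so $\|F_u\|_\sigma=1$ and every key is good.

Let $K_i=\{w_{\mathcal I}:i\in\mathcal I\}$. Give each test $A_{1,K_i}$ probability $1/(20n)$, and give $A_0$ the remaining probability. Apply Lemma 4 with $M=10n^2$.

By Markov's inequality, each of the following events has probability at least $0.9$.

- At most $\nu/2$ examples select a test other than $A_0$.
- The Gram matrix of $z_1,\dots,z_n$ is within Frobenius distance $1$ of the identity. Indeed, the expected squared distance is at most $n^2/M$.

Suppose that both hold. Some $\mathcal I$ avoids all the observed indices $i$, so by Lemmas 4 and 6 the minimal empirical risk is at most $9$. Also $\sum_t\|Tz_t\|^2\le4$ for every $T\in\mathcal T^2$, and at least half of the examples select $A_0$. Any empirical minimizer therefore satisfies
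$$9\ge9+\tfrac12\ell_0(W_{\hat T})-\frac{40}n,\qquad\text{so}\qquad\ell_0(W_{\hat T})\le\frac{80}n<\frac{\kappa}{80000\,\nu}=\kappa\eta_1^2 .$$

By Lemma 6, $W_{\hat T}$ has loss at least $\kappa/16$ on $\nu/2$ of the tests. Thus
$$R_P(\hat T,\mathcal B)\ge9+\frac\kappa{16}\cdot\frac\nu{40n}-\frac{20}M .$$
The projection corresponding to $W[0]$ has risk at most $9+\kappa\eta_1^2$. As $n\to\infty$, the ratio $\nu/n$ tends to a positive constant while $\eta_1$ and $1/M$ tend to zero. Both claims follow. ∎

**Remark 3.** No complexity measure can therefore bound $R_P(T,\mathcal B)-R_{P_n}(T,\mathcal B)$, uniformly over $T$, $\mathcal B$ and $m$, by a quantity that vanishes with $n$. Removing the dimension requires a learner other than empirical risk minimization.

## 6 Conclusions

We have shown that adversarial PCA is learnable at a rate independent of the dimension, for every adversary in the model of [1]. The worst-case rate is $k\sqrt{\log(en/k^2)/n}$ throughout the range $k^2\le n\le k^2e^k$.

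Three limitations remain. For $n>k^2e^k$, our bounds differ by a factor of order $\sqrt{L/k}$, so we do not know whether the logarithm is needed when $k$ is fixed. Our hard adversaries are specially constructed and have radius comparable to the norm of the data, so small or $\ell_p$ adversaries may allow better rates. Finally, our learner searches over all guiding matrices, and we make no claim of computational efficiency.

## A Proof of Lemma 4

For a pair $(v,c)$, define $\varrho=\varrho(v,c)>0$ by $(1+\varrho)^2=9+c-\|v\|^2$. This number lies in $[8,10]$, so $\varrho>1$. Let
$$\mathcal B=\operatorname{conv}\big\{\pm v+\varrho(v,c)\,e:\ i\le r,\ (v,c)\in A_i,\ e\in E_i,\ \|e\|=1\big\}.$$
This set is compact, convex and symmetric. A convex function attains its maximum over $\mathcal B$ at one of the listed generators.

Fix a unit vector $z\in E_i$. A generator with index $i$ satisfies
$$\|z+\varrho e\pm v\|^2\le(1+\varrho)^2+\|v\|^2=9+c,$$
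with equality when $e=z$. A generator with any other index satisfies
$$\|z+\varrho e\pm v\|^2=1+\varrho^2+\|v\|^2=9+c-2\varrho<9 .$$
This proves part 1.

For part 2, write $T=O^\top O$, where $O$ has $k$ orthonormal rows, and let $W_T$ be the restriction of $O$ to $\mathbb R^D$. Take $(v,c)\in A_i$ and $e=z$. The average of $\|(I-T)((1+\varrho)z\pm v)\|^2$ over the two signs equals
$$(1+\varrho)^2\big(1-\|Tz\|^2\big)+\|v\|^2-\|W_Tv\|^2\ \ge\ 9+c-\|W_Tv\|^2-10\|Tz\|^2 .$$
Maximizing over $(v,c)\in A_i$ proves part 2.

For part 3, take $O=\big[\,W,\ (I-WW^\top)^{1/2},\ 0\,\big]$ and $T=O^\top O$. The reconstruction error of $z+\varrho e\pm v$ is its squared norm minus $\|Wv\|^2$. Its maximum over the generators with index $i$ is $9+\ell_{A_i}(W)\ge9$, and all other generators give less than $9$. ∎

## B Proof of Lemma 5

For each block, draw $\lceil e^{qs_a/32}\rceil$ codewords with independent uniform signs. By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-qs_a/8}$. So the separation requirement, which also makes the codewords distinct, fails with probability at most
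$$\sum_a2e^{-qs_a/16}\le2qe^{-32q}<0.1 .$$

Choose one index in each block, and let $G=[u_1,\dots,u_g]$ be the matrix formed by the corresponding codewords. Then $\|F_u\|_\sigma=\max\{1,\|G\|_\sigma\}$. For a unit vector $b\in\mathbb R^q$,
$$q\|G^\top b\|^2=\sum_a\frac1{s_a}\sum_{i\le s_a}\zeta_{a,i}^2 ,$$
where the $\zeta_{a,i}$ are independent Rademacher sums of unit variance. Such a sum satisfies $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. By Jensen's inequality, $\mathbb Ee^{\zeta^2/(4s_a)}\le2^{1/(2s_a)}$, and hence
$$\mathbb E\exp\big(q\|G^\top b\|^2/4\big)\le2^{g/2}\le2^{q/2}.$$

The unit sphere of $\mathbb R^q$ has a $\frac12$-net of at most $5^q$ points, and $\|G\|_\sigma$ is at most twice the maximum of $\|G^\top b\|$ over that net. Therefore
$$\Pr\big(\|G\|_\sigma>10\big)\le\big(5\sqrt2\,e^{-25/4}\big)^q<0.014 .$$

By Markov's inequality, more than $10\%$ of the keys fail to be good with probability at most $0.14$. Both requirements thus hold together with positive probability. ∎
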